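\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\noindent{\em Proof.}\ }{\hfill$\Box$\par\medskip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}

\begin{document}

\title{Factorization into positive definite factors\\ by following a single particle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetric positive-definite matrix turns every nonzero vector by less than a right angle, and a product of two such matrices leaves some direction unturned. We show that in the plane these are the only constraints: for $k\geq3$, a real $2\times2$ matrix with positive determinant is a product of $k$ positive-definite factors if and only if it turns some nonzero vector by less than $k-2$ right angles. Together with a trace test for $k=2$, this gives a short constructive proof of the planar factorization theorem of Abdelgalil and Georgiou, which goes back to Ballantine. We prove both necessity and sufficiency, and correct a misprinted threshold. The same idea gives explicit formulas, without induction on the dimension, for five positive-definite factors of any real $n\times n$ matrix with positive determinant.
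\end{abstract}

\section{Introduction}

Two positive\footnote{All matrices are real. `Positive' stands for `symmetric positive-definite'.} matrices can only multiply to a matrix with positive eigenvalues, yet five are enough to produce any matrix with positive determinant. This was discovered by Ballantine, who settled the real $2\times2$ case in \cite{B1} and went on to describe the products of any given number of factors in every dimension \cite{B2,B3,B4}. His analysis uses the invariance of these sets of products under congruence, for an odd number of factors, and under similarity, for an even number; see also the account of the three-factor case in \cite{CLS}. Sourour \cite{S} later gave a short proof of the four- and five-factor statements. He deduced them from a theorem, proved by induction, that splits a nonscalar invertible matrix into two factors with prescribed eigenvalues.

Recent interest in the problem comes from control theory. A positive matrix is the transition matrix of a linear gradient flow, and a bound on the number of factors is used in \cite{AGsteer} to steer a state transition matrix in arbitrarily short time; a nonlinear counterpart is developed in \cite{AGdiff}. With this motivation, Abdelgalil and Georgiou \cite[Theorem 1]{AG} expressed the number of factors of a $2\times2$ matrix through the angle and the stretch in its polar decomposition. Their proof computes the holonomy of optimal transport around triangles of Gaussian distributions, and then finds its extreme values. For $n\times n$ matrices their construction gives six factors.

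The aim of this note is a simpler proof of that theorem. We follow one particle instead of a distribution. The first two factors leave some direction in place, and each later factor turns it by an acute angle, which gives necessity. For sufficiency, we carry $2x$ to $Ax$ by acute turns of unit determinant. What is left of $A$ then has eigenvalues $2$ and $1/2$, and so is a product of two positive matrices. This one argument covers three, four and five factors together.

Section \ref{sec:2} records what one and two positive factors can do. Section \ref{sec:3} contains the argument just described, and Section \ref{sec:4} deduces the theorem. Section \ref{sec:5} constructs five factors in $\mathbb R^n$, and Section \ref{sec:6} compares the proofs with earlier ones. Only textbook linear algebra is assumed.

\section{Transport by one and two positive maps}\label{sec:2}

For nonzero vectors $u,v$, let $\angle(u,v)\in[0,\pi]$ be the angle between them. Let $\Theta_\chi$ be the counterclockwise rotation of $\mathbb R^2$ by $\chi$, and write $u_\perp=\Theta_{\pi/2}u$. Both parts of the following lemma are well known. The second is the secant condition of quasi-Newton methods, and \eqref{eq:step} is the BFGS update of a multiple of the identity \cite[Section 6.1]{NW}.

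\begin{lemma}\label{lem}
\leavevmode
\begin{itemize}
\item[i)] A square matrix is a product of two positive matrices if and only if it is diagonalizable with positive eigenvalues.
\item[ii)] If $u,v\in\mathbb R^2$ are nonzero and $\angle(u,v)<\pi/2$, then
\begin{equation}\label{eq:step}
\Phi=\frac{vv^\top+u_\perp u_\perp^\top}{u^\top v}
\end{equation}
is positive, $\det\Phi=1$, and $\Phi u=v$.
\end{itemize}
\end{lemma}

\begin{pf}
i) The product $\Phi_2\Phi_1$ is similar to the positive matrix $\Phi_1^{1/2}\Phi_2\Phi_1^{1/2}$. Conversely, if $\Lambda$ is diagonal and positive, then
\begin{equation}\label{eq:two}
T\Lambda T^{-1}=(TT^\top)(T^{-\top}\Lambda T^{-1}).
\end{equation}

ii) The matrix $M=[\,v,\ u_\perp]$ has $\det M=u^\top v>0$, so $\Phi=MM^\top/\det M$ is positive with unit determinant. Since $u_\perp^\top u=0$, we have $\Phi u=v$.
\end{pf}

\section{Angular displacement of a particle in $\mathbb R^2$}\label{sec:3}

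A positive scalar can be absorbed into any factor, so in the plane we normalize to $\det A=1$.

\begin{prop}\label{prop}
Let $A\in\mathbb R^{2\times2}$ with $\det A=1$, and let $k\geq3$. Then $A$ is a product of $k$ positive matrices if and only if
\begin{equation}\label{eq:turn}
\angle(x,Ax)<(k-2)\frac\pi2\quad\text{for some }x\neq0.
\end{equation}
\end{prop}

\begin{pf}
Suppose that $A=\Phi_k\cdots\Phi_1$ with positive factors. By Lemma \ref{lem}.i), there is an $x\neq0$ for which $\Phi_2\Phi_1x$ is a positive multiple of $x$. Each of the other $k-2$ factors turns any $y\neq0$ by less than $\pi/2$, because $y^\top\Phi_jy>0$. The triangle inequality for angles gives \eqref{eq:turn}.

Conversely, let $x$ satisfy \eqref{eq:turn}. Dividing the angle into $k-2$ equal parts, choose nonzero vectors
\[
x_2=2x,\quad x_3,\quad\ldots,\quad x_k=Ax
\]
with $\angle(x_{j-1},x_j)<\pi/2$. For $j=3,\ldots,k$, Lemma \ref{lem}.ii) gives a positive $\Phi_j$ of unit determinant with $\Phi_jx_{j-1}=x_j$. Then $B=(\Phi_k\cdots\Phi_3)^{-1}A$ satisfies $Bx=2x$ and $\det B=1$. Its eigenvalues are therefore $2$ and $1/2$, so $B=\Phi_2\Phi_1$ by Lemma \ref{lem}.i), and $A=\Phi_k\cdots\Phi_1$.
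\end{pf}

\section{The number of positive factors}\label{sec:4}

It remains to express \eqref{eq:turn} in the parameters of \cite{AG}. Since planar rotations commute, the polar decomposition shows that any $2\times2$ matrix of unit determinant is conjugate, by a rotation, to
\begin{equation}\label{eq:polar}
A=\Theta_\chi D,\qquad D=\diag(d,d^{-1}),\qquad d>0,\qquad|\chi|\leq\pi.
\end{equation}
Such a conjugation takes positive factors to positive factors, so nothing is lost in assuming \eqref{eq:polar}. Set
\begin{equation}\label{eq:phi}
\phi(d)=\tan^{-1}\frac{|d-d^{-1}|}{2}\in[0,\tfrac\pi2),\qquad\text{so that}\qquad\cos\phi(d)=\frac{2}{d+d^{-1}}.
\end{equation}
The identity is itself positive, and we leave it aside.

\begin{thm}\label{thm:main}
Let $A\neq I$ be as in \eqref{eq:polar}, and let $k\geq2$. Then $A$ is a product of $k$ positive matrices if and only if
\begin{equation}\label{eq:main}
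|\chi|<\phi(d)+(k-2)\frac\pi2.
\end{equation}
In particular:
\begin{itemize}
\item[a)] Two factors suffice if and only if $|\chi|<\phi(d)$.
\item[b)] Three factors suffice if and only if $|\chi|<\frac\pi2+\phi(d)$.
\item[c)] Four factors suffice if and only if $A\neq-I$, and hence whenever $d\neq1$.
\item[d)] Five factors always suffice, and $-I$ needs five.
\end{itemize}
\end{thm}

\begin{pf}
Let $k=2$. Since $\det A=1$ and $A\neq I$, the condition in Lemma \ref{lem}.i) says that $A$ has distinct positive eigenvalues, that is, $\trace A>2$. As
\[
\trace A=(d+d^{-1})\cos\chi=\frac{2\cos\chi}{\cos\phi(d)},
\]
this is equivalent to $|\chi|<\phi(d)$.

Let $k\geq3$. The vectors $x=(d^{-1/2}\cos t,\ d^{1/2}\sin t)^\top$ cover all directions and satisfy $x^\top Dx=1$. The signed angle $\alpha\in(-\pi/2,\pi/2)$ from $x$ to $Dx$ is thus given by
\[
\tan\alpha=\det[\,x,\ Dx\,]=\tfrac12(d^{-1}-d)\sin2t,
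\]
and its values fill $[-\phi(d),\phi(d)]$. The signed angle from $x$ to $Ax$ is $\chi+\alpha$ modulo $2\pi$. No multiple of $2\pi$ is closer to $\chi$ than $0$, so
\[
\min_{x\neq0}\angle(x,Ax)=\max\{0,\ |\chi|-\phi(d)\}.
\]
Proposition \ref{prop} now gives \eqref{eq:main}. For $k=4$ the inequality fails only when $|\chi|=\pi$ and $d=1$, and for $k=5$ it never fails.
\end{pf}

The construction is easily done by hand, since any chain of acute turns will serve. For $A=-I$, take $x=(1,0)^\top$ and the chain
\[
(2,0)^\top\mapsto(1,2)^\top\mapsto(-1,1)^\top\mapsto(-1,0)^\top.
\]
Formula \eqref{eq:step} gives $\Phi_3,\Phi_4,\Phi_5$ and leaves $B=\left[\begin{smallmatrix}2&-9\\0&1/2\end{smallmatrix}\right]$, with eigenvectors $(1,0)^\top$ and $(6,1)^\top$. Then \eqref{eq:two} yields the exact factorization
\[
-I=\begin{bmatrix}2&1\\1&1\end{bmatrix}
\begin{bmatrix}5&-3\\-3&2\end{bmatrix}
\begin{bmatrix}1/2&1\\1&4\end{bmatrix}
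\begin{bmatrix}37&6\\6&1\end{bmatrix}
\begin{bmatrix}2&-12\\-12&145/2\end{bmatrix}.
\]

\begin{remark}\normalfont
Statements a)--d) are Theorem 1 of \cite{AG}, with two corrections.

First, the threshold is printed there as $\tan^{-1}(d^{1/2}-d^{-1/2})$. This is a misprint. For $\chi=\pi/3$ and $d=4$ or $d=1/4$, the trace is $17/8$ and two factors suffice, although $\tan\chi>3/2=|d^{1/2}-d^{-1/2}|$. The value \eqref{eq:phi} is the one that Lemma 1.iv) of \cite{AG} gives for the covariance $D^2$ used in the proof there.

Second, cases a)--c) are printed with $d<1$, after a normalization to $d>1$. Theorem \ref{thm:main} covers both readings, as well as the pure rotations $d=1$.
\end{remark}

\section{Factorization into five factors in $\mathbb R^n$}\label{sec:5}

In higher dimensions one eigenvector no longer determines the spectrum of the remainder $B$. We therefore follow the whole coordinate flag through three acute turns, which makes $B$ triangular. Dividing a rotation into three equal steps is taken from the treatment of $-I$ in \cite{AG}, and giving a triangular factor distinct positive eigenvalues is as in \cite{S}. The statement is Ballantine's \cite{B3}.

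\begin{thm}\label{thm:five}
Every $A\in\mathbb R^{n\times n}$ with $\det A>0$ is a product of five positive matrices. For even $n$, the matrix $-I$ is not a product of four.
\end{thm}

\begin{pf}
By Gram--Schmidt, $A=QR$ with $Q\in\mathrm{SO}(n)$ and $R$ upper triangular with diagonal entries $r_i>0$. The matrix $Q$ rotates mutually orthogonal planes by angles in $[-\pi,\pi]$ and fixes their common orthogonal complement. Dividing these angles by three gives $W\in\mathrm{SO}(n)$ with $W^3=Q$ and $x^\top Wx>0$ for all $x\neq0$.

Each leading principal submatrix of $W$ inherits this inequality, so its real eigenvalues are positive, and hence so is its determinant. Gaussian elimination therefore gives $W=LU$, where $L$ is lower triangular with unit diagonal and $U$ is upper triangular with diagonal entries $u_i>0$. Put
\[
E=\diag\bigl(u_i\,(r_i/i)^{1/3}\bigr)_{i=1}^n,\qquad P=LEL^\top,\qquad S=W^{-1}P=U^{-1}EL^\top.
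\]
Then $P$ is positive, and $S$ is upper triangular with diagonal entries $(r_i/i)^{1/3}$. Thus $B=S^{-3}R$ is upper triangular with eigenvalues $1,2,\ldots,n$, and $B=\Phi_2\Phi_1$ by \eqref{eq:two}. Finally,
\[
A=W^3S^3B=(W^2PW^{-2})\,(WPW^{-1})\,P\,\Phi_2\,\Phi_1,
\]
and all five factors are positive because $W$ is orthogonal.

The first paragraph of the proof of Proposition \ref{prop} is valid in every dimension. A product of four positive matrices thus turns some vector by less than $\pi$, and cannot be $-I$.
\end{pf}

\section{Concluding remarks}\label{sec:6}

Each term in \eqref{eq:main} has a direct meaning: $\phi(d)$ is the most that $D$ can turn a vector back against the rotation, and every factor after the second contributes up to a right angle. The maximal turning angle of a positive matrix, and the addition of such angles along a product, are classical ideas; see Gustafson \cite{G} and Krein \cite{K}. The step that we have not found in earlier work is the converse half of Proposition \ref{prop}, which shows that this elementary bound is exact in the plane and produces the factors.

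That step replaces the transport maps, the holonomy formula and the monotonicity and limit arguments of \cite{AG}. It needs neither the passage to congruence and similarity classes of \cite{B1,B4}, nor a separate argument for each number of factors. It also needs no theorem on prescribed spectra, and it includes the sharp three-factor threshold, which lies outside the four- and five-factor results of \cite{S}.

In $\mathbb R^n$, Theorem \ref{thm:five} lowers the six factors constructed in \cite{AG} to five. The induction in \cite{S} can also be run as an algorithm, so the gain over it is a closed formula in terms of standard decompositions. We have not tried to optimize the conditioning of the factors. Nor do we determine the least number of factors of every matrix when $n\geq3$, for which we refer to \cite{B4}.

\end{document}
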